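# The Average-Case Cost of Ties in Distributed Greedy Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed greedy matching, two users are paired once each is the other's best available neighbor. With IID weights that never tie, this takes $O(\log n)$ rounds on every $n$-user graph. Models of device-to-device (D2D) sharing, however, draw weights from a finite set and break ties by fixed identifiers. We ask which weight distributions keep the algorithm fast. For maximum degree $\Delta$, the answer is governed, up to absolute constants, by
$$\tau=\max_x\frac{\Pr(w=x)}{\Pr(w>x)+1/\Delta}.$$
If $\tau\le10^{-4}$, the algorithm takes $O(\log n)$ rounds with high probability on every graph, under every tie-breaking order fixed in advance. If $\tau$ exceeds a large absolute constant, it takes at least $n/(\Delta\log_2n)$ rounds on certain unit-disk lattices numbered row by row. On the ordinary $N\times N$ grid with this numbering, it takes $\Omega(N)$ rounds once the largest weight has probability at least $0.94$, contrary to a bound of Gao, Courcoubetis and Duan. The matching itself can still be found quickly. For a fixed non-constant finite distribution and large fixed $\Delta$, its optimal round complexity over all graphs and orders, with unrestricted message size, is $2^{\Theta(\Delta)}\log n$.

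## 1 Introduction

Nearby mobile devices can pool data plans, cached files or energy over D2D links, once they have decided who is paired with whom. The greedy algorithm of Preis [2] and Hoepman [3] decides this without a coordinator. Each user proposes to her best unmatched neighbor, and mutual proposals become matches.

Gao, Courcoubetis and Duan [1] analyze this algorithm in the average case. Their edge weights are independent and identically distributed (IID) on a finite set, and ties are resolved by user numbers. They give logarithmic bounds on the number of rounds for lines, grids and sparse random graphs. In the wider literature, a logarithmic bound is known for every graph when the edges are in uniformly random order [5].

These two settings differ more than they appear to. A fixed finite weight distribution leaves a constant fraction of all comparisons to the tie-breaking rule, and that rule may follow the geometry of the network. This raises two questions. How much randomness must the weights carry for ties to be harmless? When ties cause delay, is the algorithm responsible, or the matching it computes? Our contributions are as follows.

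- *Slow convergence in 2D grids:* Under the row-by-row rule used in [1], the algorithm needs $\Omega(N)$ rounds on the $N\times N$ grid if the top weight has probability at least $0.94$. Proposition 7 of [1] therefore fails without a restriction on the distribution.

- *A criterion for general networks:* We introduce the tie index $\tau$. Small $\tau$ gives $O(\log n)$ rounds for all graphs and all fixed rules, with constants independent of the degree. Large $\tau$ gives at least $n/(\Delta\log_2n)$ rounds on suitable lattices. The first statement contains the bound of [5] for matchings as a limiting case.

- *Extension to arbitrary distributed algorithms:* On bounded-degree graphs, any non-constant finite distribution allows the same matching to be computed in $O(\log n)$ rounds with unrestricted messages. For a fixed distribution, the hidden constant is exponential in $\Delta$, and this is unavoidable.

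- *Application to weight quantization:* To be fast on all graphs under all rules, the greedy algorithm needs $\Theta(\Delta)$ weight levels if they are equally likely, and $\Theta(\log\Delta)$ levels if their probabilities are chosen well.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat grids and general networks, and Section 6 treats arbitrary algorithms. Section 7 discusses quantization and Section 8 concludes. The appendices contain the proofs.

## 2 Related Work

Two lines of research are relevant: parallel greedy algorithms and distributed stable matching.

For a uniformly random order, Blelloch, Fineman and Shun [4] proved that greedy matching and greedy independent set finish in $O(\log^2n)$ rounds. Fischer and Noever [5] improved this to $O(\log n)$, and theirs is the closest result to our upper bound. Mitrović and Sheu [6] recently obtained the same bound for recursive query depth. Dalirrooyfard et al. [7] count query paths on trees by recording the scale of each rank. All four works assume a uniformly random order.

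From this literature we borrow dependency chains, geometric time scales, and the observation that a high-degree vertex is unlikely to survive. The proofs in [5] and [6] give each element of a chain its own set of random positions. This is unavailable inside a weight class, where the order is deterministic. We instead charge a survival cost to a whole stretch of the chain and recurse through the earlier scales.

The greedy matching is also the stable matching for the preferences given by the edge order. Exact stable matching needs linear time in the worst case, even on a path, so Floréen et al. [8] relax stability. Hirvonen and Ranjbaran [9] consider common preferences on one side of a market. They note that arbitrary tie-breaking can cause long propagation, and they avoid it by computing a suitable rule. Dey et al. [10] study distributed maximal independent set on randomly perturbed graphs, where any maximal set is an acceptable output. In our setting the rule is prescribed and the exact greedy matching is required.

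## 3 System Model and Problem Formulation

### 3.1 System Model

The network is a simple graph $G=(U,E)$ with $n$ users and maximum degree at most $\Delta$, where $\Delta\ge2$. Edge weights are IID on $v_1<\dots<v_K$, with positive probabilities $p_1,\dots,p_K$.

A *tie-breaking rule* is a linear order on $E$, fixed before the weights are drawn. We write $e\prec f$, and say that $e$ *precedes* $f$, if $e$ is heavier, or equally heavy and earlier in the rule.

The *ID rule* numbers the users and lets each prefer, among ties, the neighbor with the smaller number. It corresponds to ordering edges lexicographically by smaller and then larger endpoint. Throughout, "w.h.p." means with probability tending to one as $n\to\infty$.

### 3.2 Preliminaries of the Greedy Algorithm

**Algorithm 1.** In each round, match every remaining edge that precedes all adjacent remaining edges, and remove its endpoints. Stop when no edge remains.

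This is the proposal algorithm of [1]. Let $T$ be its number of rounds and $M=M(G)$ its output. An edge is *blocked* by a matching if an adjacent edge of that matching precedes it. By induction along $\prec$, $M$ is the unique matching that blocks every edge outside it.

Let $M(u)$ be the matching edge at user $u$, if there is one. Let $\theta(u)$ be the round in which $u$ is matched, with $\theta(u)=\infty$ if she never is. A *dependency chain* of length $\ell$ is a sequence
$$e_1\prec f_1\prec e_2\prec\dots\prec f_{\ell-1}\prec e_\ell,$$
where each $e_i\in M$ and $f_i$ joins an endpoint of $e_i$ to an endpoint of $e_{i+1}$. The first lemma below is standard (compare [5]).

**Lemma 1.** *If an edge $uu'$ precedes $M(u')$, or $u'$ is unmatched, then $\theta(u)<\theta(u')$. Moreover, $T$ is the largest length of a dependency chain.*

**Lemma 2.** *Under the ID rule, fix a weight $v$ and a number $i$. Let $Z$ consist of the users numbered at most $i$ who are matched neither by an edge heavier than $v$, nor by an edge of weight $v$ to a user numbered at most $i$. Then no edge of weight $v$ joins two users of $Z$.*

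Both are proved in Appendix A.

### 3.3 Problem Statement

We want to know for which distributions $T=O(\log n)$ w.h.p. for every graph and every rule. Put $P_k=\sum_{j>k}p_j$ and define the *tie index*
$$\tau=\max_k\tau_k,\qquad \tau_k=\frac{p_k}{P_k+1/\Delta}.\tag{1}$$

The intuition is as follows. Once the edges heavier than $v_k$ have been processed, a user who is still unmatched should have at most about $1/(P_k+1/\Delta)$ unmatched neighbors. So $\tau_k$ estimates how many tied options she can face at weight $v_k$.

## 4 Analysis of Ties in 2D Grid Networks

Number the users of the $N\times N$ grid row by row, as in Section 5 of [1]. Among ties, a user then prefers her upper, left, right and lower neighbors, in that order.

**Proposition 1.** *If $p_K\ge0.94$, then $T\ge\lfloor N/4\rfloor$ w.h.p. on the $N\times N$ grid under this ID rule.*

Appendix B gives the proof. On a line, a single light edge interrupts a run of top-weight edges. In the plane, a chain of waiting users can pass around light edges, and such chains percolate.

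Proposition 7 of [1] asserts logarithmic time on this grid. Its proof allows at most $4K$ relevant chains from each user, which overlooks this branching.

## 5 Analysis of Ties in General Networks

### 5.1 Parallel Complexity for a Small Tie Index

**Proposition 2.** *There is an absolute constant $C$ such that, if $\tau\le10^{-4}$, then for every graph of maximum degree at most $\Delta$, every tie-breaking rule and every integer $\ell\ge1$,*
$$\Pr(T>\ell)\le n\,\Delta^{C}\,2^{-\ell}.$$

Appendix C gives the proof. Decreasing $\Delta$ decreases $\tau$, so we may assume $\Delta\le n$. Hence $T=O(\log n)$ w.h.p., with an absolute constant, even in dense graphs.

For $K$ equally likely weights, $\tau=\Delta/K$. Letting $K\to\infty$ on a fixed graph makes the edge order uniformly random, which recovers the theorem of [5] for matchings.

### 5.2 Parallel Complexity for a Large Tie Index

Let $\Gamma(a,b,s)$ be the network whose users are the integer points of a rectangle with $as$ columns and $bs$ rows. Two users are linked when their Euclidean distance is at most $3s$. The degree is at most $(6s+1)^2-1\le48s^2$. Number the users row by row.

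**Proposition 3.** *There is an absolute constant $C_0$ with the following property. If $\tau\ge C_0$, there is an integer $s$ with $48s^2\le\Delta$ such that, for all $a,b\ge1$, the ID rule on $\Gamma(a,b,s)$ gives*
$$\Pr(T\ge b)\ge1-b\,2^{-a}.$$

Appendix D gives the proof. Fix the distribution and $\Delta$, and let $b\to\infty$, noting that $n=abs^2$. The square $a=b$ gives $T\ge\sqrt{n/\Delta}$ w.h.p. The strip $a=\lceil2\log_2b\rceil$ gives
$$T\ge\frac{n}{\Delta\log_2n}\quad\text{w.h.p.}$$
Thus, for fixed $\Delta$, the running time on the worst network passes from logarithmic to nearly linear as $\tau$ moves between two absolute constants.

## 6 Extension to Arbitrary Distributed Algorithms

We now allow any synchronous algorithm with unrestricted message size (the LOCAL model). Each user knows $n$, $\Delta$, the distribution, and her incident edges with their weights and tie-breaking ranks. She must output her partner in $M$, or report that she has none.

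### 6.1 Computing the Same Matching in Logarithmic Time

**Algorithm 2.** Each user spends $R$ rounds collecting the subgraph induced by the users within distance $R$. She outputs her status in the greedy matching of that subgraph.

**Proposition 4.** *Let $K\ge2$, $\rho=(p_1p_K)^\Delta$ and $R=2\lceil3\rho^{-1}\ln n\rceil$. For every graph of maximum degree at most $\Delta$ and every tie-breaking rule, Algorithm 2 outputs exactly $M$ with probability at least $1-1/n$.*

Appendix E gives the proof. No condition on $\tau$ is needed, so the result also covers the networks of Propositions 1 and 3 whenever $K\ge2$.

The two algorithms differ because waiting branches and influence does not. In Algorithm 1, a user waits for every neighbor she prefers to her eventual partner. Deleting a user, however, changes $M$ only along one path, and random weights eventually stop that path.

### 6.2 A Lower Bound for Every Algorithm

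**Proposition 5.** *Fix a distribution with $K\ge2$. For every sufficiently large fixed $\Delta$, there are $n$-user graphs of maximum degree at most $\Delta$, with an ID rule, on which any randomized algorithm using at most $e^{p_K\Delta/20}\ln n$ rounds outputs $M$ with probability $o(1)$ as $n\to\infty$.*

Appendix F gives the proof. Together, Propositions 4 and 5 give the round complexity $2^{\Theta(\Delta)}\log n$. The constants in the exponent depend on the distribution.

## 7 Practical Application Aspects

Devices often report the value of a link on a coarse scale. Call a distribution *safe* for $\Delta$ if Algorithm 1 takes $O(\log n)$ rounds w.h.p. on all graphs of maximum degree at most $\Delta$, under all rules.

By Propositions 2 and 3, $K$ equally likely levels are safe if $K\ge10^4\Delta$ and unsafe if $K\le\Delta/C_0$.

Unequal levels do much better. The terms of (1) telescope:
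$$\prod_{k=1}^K(1+\tau_k)=\Delta+1.$$
Every safe distribution therefore has $K>\ln(\Delta+1)/\ln(1+C_0)$. Conversely, making all the $\tau_k$ equal gives a safe distribution with $K=\lceil\ln(\Delta+1)/\ln(1+10^{-4})\rceil$. Its probabilities decrease geometrically toward the top weight, so its entropy is bounded independently of $\Delta$.

A designer who may choose the rule can break ties by a uniformly random edge order and apply [5]. Our results matter when priorities are prescribed, for example by seniority or by location.

## 8 Conclusions

The tie index determines, up to absolute constants, when IID weights protect the greedy algorithm against every fixed tie-breaking rule. When they do not, the algorithm can be nearly sequential. For bounded degree and non-constant weights, its output can nevertheless be computed in logarithmic time.

Some questions remain. The constants $10^{-4}$ and $C_0$ are very far apart, and we do not locate the transition between them. We do not settle two equally likely weights on the four-neighbor grid, although Proposition 3 covers this distribution at a larger constant communication range. We also do not know whether Proposition 4 can be achieved with short messages.

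## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* If $uu'\prec M(u')$, the edge $uu'$ must disappear before $u'$ is matched, so $u$ is matched in an earlier round. If $u'$ is unmatched, then $u$ is matched by maximality. This proves the first claim, and it shows that a chain of length $\ell$ forces $T\ge\ell$.

Conversely, let $e$ be matched in round $t>1$. Some adjacent $f\prec e$ was present at the start of round $t-1$ and absent at the start of round $t$. Its other endpoint was therefore matched in round $t-1$, by an edge $e'\prec f$. Induction gives a chain of length $t$ ending at $e$. ∎

*Lemma 2.* Suppose that $uu'$ has weight $v$ and $u,u'\in Z$. Then $uu'\notin M$, so it is blocked, say by $ux\in M$. Since $u\in Z$, the edge $ux$ is not heavier than $v$. Hence it has weight $v$ and $x<u'\le i$. This contradicts $u\in Z$. ∎

## Appendix B: Proof of Proposition 1

Use coordinates (column, row), with rows increasing downward. Call an edge *top* if it has weight $v_K$. Lemma 1 and the order of preferences give two facts.

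1. If the upper edge of $u$ is top, then $\theta(u-(0,1))\le\theta(u)$.
2. If the left edge of $u$ is top and $u$ is not matched upward, then $\theta(u-(1,0))\le\theta(u)$.

Each inequality is strict unless the edge concerned is in $M$. Two consecutive edges cannot both be in $M$.

Call a user with even coordinate sum *open* if all four of her edges are top. We claim that
$$\theta(u)<\theta(u')\quad\text{if $u,u'$ are open and } u'-u\in\{(0,2),(1,1)\}.\tag{2}$$
For $(0,2)$, apply the first fact twice. For $(1,1)$, all four sides of the unit square between $u$ and $u'$ are top. If $u'$ is not matched upward, step left from $u'$ and then up. Otherwise her upper neighbor is matched downward, so we may step up and then left. This proves (2).

Extend the IID weights to $\mathbb Z^2$. Every edge has exactly one even endpoint, so even sites are open independently, with probability $p_K^4>0.78$. With the steps $(0,2)$ and $(1,1)$, they form oriented site percolation on a copy of the square lattice. Liggett [11] proved that its critical probability is at most $3/4$. Thus each even site starts an infinite open path with positive probability.

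By ergodicity, w.h.p. such a path starts in $[2,N/4]^2$. Its first $\lfloor N/4\rfloor+1$ sites lie in the interior of the grid. By (2), $\theta$ increases strictly along them, and only the last value can be infinite. Hence $T\ge\lfloor N/4\rfloor$. ∎

## Appendix C: Proof of Proposition 2

Put $\varepsilon=10^{-4}$ and $z(t)=t+1/\Delta$. Give the edges independent uniform *times* $X_e\in(0,1]$, and set $w_e=v_k$ when $X_e\in(P_k,P_{k-1}]$. Within a weight class, the times have no effect on $\prec$.

Call $0=P_K<\dots<P_0=1$ the *cut points*. By (1), the values of $z$ at consecutive cut points have ratio at most $1+\varepsilon$.

For a cut point $t$, let $\mathcal F_t$ record which edges have time at most $t$, together with those times. Let $G_t$ be induced by the users not covered by edges of $M$ of time at most $t$. This graph is determined by $\mathcal F_t$. Given $\mathcal F_t$, its edges have independent uniform times in $(t,1]$.

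**Step 1: The cost of survival.**

**Lemma 3.** *Let $s<t<1$ be cut points, $S$ a set of users and $F$ a set of edges. Condition on $\mathcal F_s$ and on the times of the edges in $F$. The probability that $S$ lies in $G_t$, and that at least $m$ edges of $G_t$ outside $F$ meet $S$, is at most $e^{-(t-s)m}$.*

*Proof.* Process the weight classes between $s$ and $t$ from heaviest to lightest. For a class with time interval $(a,b]$, scan the edges in tie-breaking order. Whenever both endpoints of $e$ are unmatched, ask whether $X_e\le b$, and match $e$ if so. For $e\notin F$, the answer is negative with conditional probability $(1-b)/(1-a)$.

On the stated event, every class asks at least $m$ questions about edges outside $F$ that meet $S$, and all such answers are negative. Multiplying over the classes gives the bound $((1-t)/(1-s))^m\le e^{-(t-s)m}$. ∎

**Step 2: Counting surviving trails.**

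Set $t_0=0$. Let $t_j$ be the least cut point with $z(t_j)\ge2z(t_{j-1})$, continuing as long as this point exists and is at most $1/2$. Then $2\le z(t_j)/z(t_{j-1})\le3$. If $t_j$ is the largest of these points not exceeding $x\in[0,1]$, then
$$z(x)\le6z(t_j).\tag{3}$$
This is immediate unless $t_j$ is the last point. In that case either $z(1)<2z(t_j)$, or the next candidate exceeds $1/2$ and $z(1)\le2z(1/2)\le6z(t_j)$.

A *trail* will mean a sequence $g_0,\dots,g_L$ of distinct edges in which consecutive edges are adjacent and no user lies on more than three edges.

**Lemma 4.** *Fix indices $j_1\le\dots\le j_L$ and intervals $I_i\subseteq(t_{j_i},1]$. The expected number of trails with $g_i\in G_{t_{j_i}}$ and $X_{g_i}\in I_i$ for all $1\le i\le L$ is at most*
$$|E|\prod_{i=1}^L\frac{160\,|I_i|}{z(t_{j_i})}.$$

*Proof.* The case $L=0$ is trivial. For $L\ge1$, induct on $j=j_L$, for all lengths at once. If $j=0$, there are at most $|E|(2\Delta)^L$ trails. Each meets the time conditions with probability $\prod|I_i|$, and $\Delta=1/z(t_0)$, so the bound holds.

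Let $j\ge1$, and write $t=t_j$, $s=t_{j-1}$ and $z=z(t)$. Note that $z\le1$ and $t-s\ge z/2$. Let $m$ be the number of indices with $j_i<j$, and put $h=L-m\ge1$. Set
$$B=|E|\prod_{i\le m}\frac{160|I_i|}{z(t_{j_i})}\prod_{i>m}|I_i|.$$
We must prove the bound $B(160/z)^h$.

For $i>m$, let $u_i$ be the common endpoint of $g_{i-1}$ and $g_i$, and let $d_i$ be its degree in $G_t$. Put $D=20/z$. We split the trails being counted into two kinds.

*Trails with $\sum_{i>m}d_i\le hD$.* Fix a prefix $g_0,\dots,g_m$, and condition on its times and on $\mathcal F_t$. This determines whether the prefix meets its conditions.

Extend the prefix randomly, by repeatedly choosing a uniform endpoint of the current edge and then a uniform edge of $G_t$ at that endpoint. Abort if there is none. Each continuation of the present kind appears with probability
$$\prod_{i>m}\frac1{2d_i}\ge(2D)^{-h},$$
by the AM–GM inequality. So there are at most $(2D)^h$ such continuations.

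Each meets its time conditions with conditional probability at most $2^h\prod_{i>m}|I_i|$, since $t\le1/2$. Applying the induction hypothesis to the prefixes, the contribution is at most $B(4D)^h=B(80/z)^h$.

*Trails with $\sum_{i>m}d_i>hD$.* Let $S=\{u_i:i>m\}$. A user lies on at most three trail edges, so she equals $u_i$ for at most two indices. Hence at least $h(D-3)/4$ edges of $G_t$ outside the trail meet $S$.

The trail also satisfies the conditions of the lemma with its last $h$ indices lowered to $j-1$. That event is determined by $\mathcal F_s$ and the trail's times. Lemma 3 and the induction hypothesis bound the contribution by
$$B\left(\frac{480}{z}\right)^he^{-(t-s)h(D-3)/4}\le B\left(\frac{480\,e^{-17/8}}{z}\right)^h\le B\left(\frac{80}{z}\right)^h.$$

The two contributions sum to at most $B(160/z)^h$. ∎

**Step 3: Counting dependency chains.**

Set $a_0=0$. Let $a_q$ be the least cut point with $z(a_q)\ge(1+\varepsilon)z(a_{q-1})$, or $1$ if there is none. Stop at $a_Q=1$. The *cells* $(a_{q-1},a_q]$ satisfy
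$$a_q-a_{q-1}\le3\varepsilon z(a_{q-1}),\qquad Q\le1+\frac{\ln(\Delta+1)}{\ln(1+\varepsilon)}.$$

If $T>\ell$, Lemma 1 gives a dependency chain $g_0\prec\dots\prec g_L$ with $L=2\ell$, whose even-indexed edges lie in $M$. It is a trail, because a user lies on at most one of its matching edges and on the two edges next to that one.

Cells are unions of weight classes, so the cells containing the times $X_{g_i}$ form a non-decreasing sequence. There are at most $2^{L+Q}$ such sequences. Fix one, with cells $I_i$ and left endpoints $b_i$.

Put $c_i=b_i$ for even $i$, and $c_i=b_{i-1}$ for odd $i$. The $c_i$ are non-decreasing, and $g_i\in G_{c_i}$. For odd $i$ this holds because the endpoints of $g_i$ are matched by $g_{i-1}$ and $g_{i+1}$.

Let $t_{j_i}$ be the largest point from Step 2 not exceeding $c_i$. By (3),
$$\frac{|I_i|}{z(t_{j_i})}\le18\varepsilon\frac{z(b_i)}{z(c_i)},\qquad\text{and}\qquad \prod_{i=1}^L\frac{z(b_i)}{z(c_i)}\le\prod_{i=1}^L\frac{z(b_i)}{z(b_{i-1})}\le\Delta+1.$$
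Lemma 4 and a union bound now give
$$\Pr(T>\ell)\le|E|(\Delta+1)2^Q(5760\,\varepsilon)^{2\ell}\le n\Delta^C2^{-\ell},$$
since $0.576^2<1/2$. ∎

## Appendix D: Proof of Proposition 3

**Step 1: A crossing estimate.** We use a standard contour argument (see [12]) and include the details.

**Lemma 5.** *Let $\eta=12^{-1200}$. Suppose that each site of an $a\times b$ array is bad with probability at most $\eta$, and good otherwise. Suppose also that sites at pairwise $\ell_\infty$-distance at least $10$ have independent states. Then, with probability at least $1-b2^{-a}$, there are good sites $(x_1,1),\dots,(x_b,b)$ with $|x_{y+1}-x_y|\le1$.*

*Proof.* Draw the sites as unit squares, and add a good row $0$ on top. Let $\mathcal R$ contain row $0$ and all good sites reachable from it by such downward steps through good sites. Suppose that $\mathcal R$ misses row $b$.

Orient each side separating a square of $\mathcal R$ from another square of the array outside $\mathcal R$, so that $\mathcal R$ lies on its left. In-degree equals out-degree at interior corners. No such side touches the top or bottom border, and the left border has one more outgoing side than incoming. So some directed walk without repeated sides leads from the left border to the right border. Let it have $m\ge a$ steps.

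The square below an eastward step is bad. For two consecutive vertical steps, the lower of the two squares on their right is bad. In both cases the square is outside $\mathcal R$ but one allowed step from $\mathcal R$.

Let $m_1$ count eastward steps and $m_2$ count consecutive vertical pairs. There are fewer westward than eastward steps, and every vertical run follows a horizontal step. Thus $m\le4m_1+m_2$. Each square is identified as bad at most three times, so the walk specifies at least $m/12$ bad squares. At least $m/1200$ of them agree in both coordinates modulo $10$.

There are at most $b3^m$ walks with $m$ steps. The failure probability is therefore at most $b\sum_{m\ge a}3^m\eta^{m/1200}\le b2^{-a}$. ∎

**Step 2: Good blocks.** Choose a weight $v$ of probability $p$, with total probability $P$ above it, such that $p\ge C_0(P+1/\Delta)$. Call edges of weight $v$ *tied*, and heavier edges *heavy*.

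Let $B\ge100$ be an absolute constant, chosen below. Let $s$ be the least multiple of $10$ with $ps^2\ge B$, so that $ps^2\le4B$. If $C_0\ge192B$, then $48s^2\le\Delta$. Put $h=s^2/100$.

Divide the network into $s\times s$ blocks. Users in the same block, or in blocks that touch at a side or corner, are adjacent. Every edge joins blocks at $\ell_\infty$-distance at most three. Call a block *sound* if both of the following hold.

1. At most $h$ of its users meet a heavy edge.
2. Every set of $h$ of its users has a tied edge to every disjoint set of $h$ users in the same block or in a touching block.

By Markov's inequality, the first condition fails with probability at most $48s^4P/h\le19200B/C_0$. The second fails with probability at most
$$9\cdot4^{s^2}e^{-ph^2}\le9\exp\big(s^2(\ln4-B/10^4)\big).$$
Choose $B$ and then $C_0$ so that each bound is at most $\eta/44$.

Call a block *good* if it is sound, and so is every block within distance three in an earlier block row. There are at most $21$ such blocks, so a block is bad with probability at most $\eta$. Blocks at distance at least $10$ depend on disjoint sets of edges. Hence Lemma 5 applies.

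**Step 3: A crossing gives a chain.** Call a user *level* if she is matched by a tied edge inside her own block row. Let $Z_y$ be the set in Lemma 2 when $i$ is the last number in block row $y$. By that lemma and the second soundness condition, a sound block contains fewer than $2h$ users of any $Z_y$.

Consider a good block in block row $y$. A user in it who is not level either meets a heavy edge, or lies in $Z_y$, or is matched by a tied edge into an earlier block row. In the last case her partner lies in $Z_{y-1}$ and in one of the $21$ earlier blocks. So at most $h+2h+42h$ users are not level, and at least $55h$ are level.

Follow the good blocks given by Lemma 5. Let $S_1$ be the level users of the first block. Let $S_{y+1}$ be the level users of the next block who have a tied edge to $S_y$. If $|S_y|\ge h$, fewer than $h$ users of the next block lack such an edge, so $|S_{y+1}|\ge54h$.

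We obtain level users $u_1,\dots,u_b$ in successive block rows, joined by tied edges. The row-by-row numbering gives
$$M(u_y)\prec u_yu_{y+1}\prec M(u_{y+1}).$$
By Lemma 1, $T\ge b$. ∎

## Appendix E: Proof of Proposition 4

Fix a subgraph $H$ of $G$ and a user $u_0$ of $H$. In Steps 1 and 2, write $M=M(H)$ and $M'=M(H-u_0)$.

**Step 1: The alternating path.** The following structure is familiar from the analysis of Ranking [13]. Every edge of $M\triangle M'$ that avoids $u_0$ is blocked by the other matching, so an adjacent edge of $M\triangle M'$ precedes it. Only the edge at $u_0$ can therefore precede all its neighbors in $M\triangle M'$.

It follows that $M\triangle M'$ is a possibly empty path $u_0u_1\dots u_L$, whose edges satisfy $g_1\prec\dots\prec g_L$. The odd-indexed edges lie in $M$.

**Step 2: Stopping the path.** Fix an odd $i$ and a weight vector $W$ with $L\ge i$. We change a few weights so that the path stops at step $i$ or $i+1$.

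Put $u=u_i$ and $M''=M\triangle\{g_1,\dots,g_i\}$. This is a matching of $H-u_0$ that leaves $u$ unmatched. Call an edge of $H-u_0$ *exposed* if it is outside $M''$ and not blocked by $M''$.

The matchings $M''$ and $M'$ agree on all edges up to $g_i$ in the order, so an exposed edge $f$ comes after $g_i$. Then $f\notin M$. Also, $f$ avoids $u_1,\dots,u_{i-1}$, which $M''$ covers by earlier edges. Since $M$ blocks $f$ and $M''$ does not, $f=ux$ for some $x\notin\{u_0,\dots,u_i\}$. This user $x$ has the same status in $M$ and $M''$.

For every exposed edge $ux$ with $x$ matched in $M$, set the weight of $ux$ to $v_1$ and the weight of $M(x)$ to $v_K$. Call the resulting vector $W^*$. The lowered edges lie in neither $M$ nor $M''$, and the raised edges lie in both. All blocking by these two matchings therefore persists. In particular, $M$ is still the greedy matching of $H$.

Under $W^*$, the only exposed edges join $u$ to unmatched users. If there are none, $M''$ is the greedy matching of $H-u_0$. Otherwise, adding the first of them to $M''$ gives that greedy matching. So the new path begins with $g_1,\dots,g_i$ and has length $i$ or $i+1$.

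Thus $W^*$ determines $M$ and $u$. Any preimage $W$ agrees with $W^*$ outside two sets determined by $W^*$:

- the edges at $u$ of weight $v_1$;
- the edges of $M$ of weight $v_K$ at neighbors of $u$.

Each set has at most $\Delta$ edges. By independence, the preimages of $W^*$ have total probability at most $\Pr(W^*)/\rho$. Summing over $W^*$ gives
$$\rho\Pr(L\ge i)\le\Pr(i\le L\le i+1).$$
Hence $\Pr(L\ge i+2)\le(1-\rho)\Pr(L\ge i)$ for odd $i$, and so
$$\Pr(L>2j)\le(1-\rho)^j.\tag{4}$$

**Step 3: Restricting to a ball.** Fix a user $x$. Delete the users at distance more than $R$ from $x$ one at a time, in a fixed order. Each intermediate graph is deterministic, so (4) applies to each deletion. The status of $x$ changes only if the path reaches her, which has probability at most $(1-\rho)^{R/2}\le n^{-3}$. A union bound over deletions and over $x$ finishes the proof. ∎

## Appendix F: Proof of Proposition 5

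Put
$$p=p_K,\qquad r=\lfloor\Delta/2\rfloor,\qquad h=\lceil pr/3\rceil,\qquad m=\left\lfloor\tfrac14e^{pr/9}\ln n\right\rfloor.$$
We take $n$ large, so that $m\ge r$. A *segment* has consecutively numbered users $0,1,\dots,m+r$, linked when their numbers differ by at most $r$. The network consists of $\lfloor n/(m+r+1)\rfloor$ disjoint segments and some isolated users.

Consider one segment, and call edges of weight $v_K$ *top*. For $1\le i\le m$, let $A_i$ be the event that both of the following hold.

1. User $i$ has at least $h+1$ top edges to higher-numbered users.
2. Every $h$-subset of $\{\max(1,i-r),\dots,i-1\}$ spans a top edge.

For large $r$, the Chernoff bound and a union bound give
$$\Pr(A_i^c)\le e^{-pr/8}+2^r(1-p)^{\binom h2}\le e^{-pr/9}.$$
These events do not involve the edges at user $0$, and they are increasing in the set of top edges. Harris's inequality [14] says that increasing events in a product measure are positively correlated. So $A=\bigcap_iA_i$ satisfies
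$$\Pr(A)\ge(1-e^{-pr/9})^m\ge n^{-1/2}.$$

On $A_i$, user $i$ is matched by a top edge. Otherwise, each top edge $ij$ with $j>i$ is blocked by a top edge $i'j\in M$ with $i-r<i'<i$. These users $i'$ are distinct, and at least $h$ of them are nonzero. By Lemma 2 they span no top edge, which contradicts $A_i$.

Thus, on $A$, users $1,\dots,m$ are all matched by top edges, whatever the weights at user $0$. If user $0$ has a top edge, her first such edge precedes all others in the segment, so she is matched. If she has none, she is unmatched.

The parity of the number of matching edges between $\{0,\dots,m\}$ and $\{m+1,\dots,m+r\}$ therefore reveals whether user $0$ has a top edge. Each alternative has probability at least $q=\min\{(1-p)^r,\,1-(1-p)^r\}>0$.

Fix the random bits of an algorithm that uses at most $m/r-1$ rounds. The outputs of users $m+1,\dots,m+r$ determine this parity, but they cannot depend on the weights at user $0$. So the algorithm errs on the segment with probability at least $qn^{-1/2}$.

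With the bits fixed, errors on different segments are independent. The probability of no error is at most
$$\exp\left(-qn^{-1/2}\left\lfloor\frac{n}{m+r+1}\right\rfloor\right)=o(1).$$
Averaging over the bits preserves this bound. Finally, $m/r-1\ge e^{p\Delta/20}\ln n$ for large $\Delta$. ∎
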